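# A Short Hardness Proof for the k-Distance Recoverable Robust Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

In the *k*-distance recoverable robust shortest path problem, a simple path in a directed graph is chosen before the costs are known, and at most *k* new arcs may be used afterwards. Büsing's main theorem states that, for $k\ge 2$, the problem is strongly NP-hard and not approximable unless P = NP, even without first-stage cost and with two 0/1 scenarios that charge at most three arcs each. We give a shorter proof that starts from the same two vertex disjoint path problem. It adds only one arc and two paths of length $k$ to the input graph, charges a single arc per scenario, and works for every fixed $k\ge 1$. If a first-stage cost on one arc is allowed, the same graph also settles interval scenarios and Γ-scenarios for all $k\ge1$ and $\Gamma\ge1$.

**Keywords:** recoverable robustness; shortest path problem; disjoint paths; NP-hardness; inapproximability

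## 1. INTRODUCTION

### 1.1. The k-Distance Recoverable Robust Shortest Path Problem

Suppose that a road is planned to a city that can be entered over two bridges, one of which may turn out to be closed. If only a short detour can be added later, the planned road has to pass near both bridges. We will see that this small requirement already makes planning in a directed network intractable.

Planning with limited repairs is the subject of recoverable robustness, a concept due to Liebchen et al. [6]. Büsing [1] formulated the following model for paths. We identify a path with its set of arcs and write $c(p)=\sum_{a\in p}c(a)$.

**Definition 1** (k-Dist-RR Shortest Path Problem). *An instance consists of a directed graph $G=(V,A)$, vertices $s,t\in V$, a first-stage cost $c^1:A\to\mathbb N$, a set $\mathcal S$ of scenarios with costs $c^S:A\to\mathbb N$, and a recovery parameter $k\in\mathbb N$. Let $\mathcal P$ be the set of simple $(s,t)$-paths. The recovery of $p\in\mathcal P$ is $\mathcal P_p^k=\{p'\in\mathcal P: |p'\setminus p|\le k\}$. The task is to find $p\in\mathcal P$ minimizing the total cost*

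$$c_T(p)=c^1(p)+\max_{S\in\mathcal S}\ \min_{p'\in\mathcal P_p^k}c^S(p').$$

We call the problem *not approximable* if no polynomial time algorithm always returns a path whose total cost is at most $\rho$ times the optimum, for any finite factor $\rho$, even one that depends on the instance.

### 1.2. Related Results

Theorem 3 of [1] asserts strong NP-hardness and, unless P = NP, inapproximability for $k\ge2$, $c^1\equiv0$, and two 0/1 scenarios with at most three arcs of cost 1 each. The results for interval and Γ-scenarios [1, Corollaries 4 and 7] are derived from its proof. That proof is a reduction from the two vertex disjoint path problem, which Fortune et al. [2] showed to be NP-complete. One scenario uses shortcut arcs to force a prescribed arc into the first-stage path. The other scenario keeps the first-stage path off these shortcuts, by exhausting the recovery budget on one of two parallel paths into $t$.

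Nasrabadi and Orlin [7] also reduce from two disjoint paths, and obtain hardness for Γ-scenarios already for $\Gamma=k=1$; see also [5, Table 1]. Jackiewicz et al. [3] extend the shortcut construction for interval scenarios to nearly acyclic planar graphs, with $k$ part of the input. They also solve the interval case on acyclic graphs in polynomial time. In [4], the same authors reduce from Hamiltonian path by making the first-stage path meet each of many possible recovery paths. For Γ-scenarios, this needs $k$ and $\Gamma$ to grow with the input.

### 1.3. Our Contribution and Outline

In Section 2.1, we prove Büsing's theorem in a slightly stronger form, with $k\ge1$ and one charged arc per scenario. The only result we use is the NP-completeness of the source problem, on which the original proof relies as well.

Two ingredients are taken from [1]: joining the two terminal pairs into one path, and spending the recovery budget on one of two paths of length $k$ into $t$. The simplification is to let these two paths start at *different* terminals. The budget alone then forces the first-stage path through both terminals, much as it is forced to meet every alternative in [4]. The shortcuts disappear, together with the case analysis needed to control them.

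Sections 2.2 and 2.3 treat interval and Γ-scenarios on the same graph. We do not know of an earlier proof for interval scenarios with $k=1$. Hardness for $\Gamma=k=1$ is due to [7]. We have not compared our graph in detail with the gadget used there, and claim no priority for that case.

## 2. THE COMPLEXITY OF THE *k*-DIST-RR SHORTEST PATH PROBLEM

### 2.1. Discrete Scenarios

A discrete scenario set is given by listing its cost functions. Two very sparse cost functions suffice for hardness.

**Theorem 2.** *Fix any $k\ge1$. The k-Dist-RR shortest path problem in directed graphs is strongly* **NP**-*hard and, unless* **P** = **NP**, *not approximable. This holds even if $c^1\equiv0$ and there are two scenarios, each assigning cost 1 to a single arc and cost 0 to all others.*

**Proof.** An instance $I$ of the two vertex disjoint path problem consists of a directed graph $G$ and four distinct vertices $v_1,u_1,v_2,u_2$. It asks whether $G$ contains a $(v_1,u_1)$-path $p_1$ and a $(v_2,u_2)$-path $p_2$ without a common vertex. This problem is NP-complete [2]. Such a pair of simple paths uses no arc leaving $u_1$ or $u_2$, so we delete these arcs.

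To obtain $G'$, we add the arc $(u_1,v_2)$, a vertex $t$, and, for $i=1,2$, a $(u_i,t)$-path $q_i$ with $k$ arcs and its own new inner vertices (Fig. 1). We set $s=v_1$ and $c^1\equiv0$. Scenario $S_i$ assigns cost 1 to the last arc of $q_i$ and cost 0 to all other arcs.

```
s = v1 ~~~~~> u1 -------> v2 ~~~~~> u2
               |                     |
            q1 |                     | q2
               +--------> t <--------+
```

FIG. 1. The graph $G'$. Wavy lines indicate the paths sought in $G$. Both $q_1$ and $q_2$ have $k$ arcs.

Every $(s,t)$-path in $G'$ ends with either $q_1$ or $q_2$. For every simple $(s,t)$-path $p$ and $i=1,2$, we claim that

$$\mathcal P_p^k \text{ contains a path ending with } q_i\quad\Longleftrightarrow\quad p \text{ visits } u_i. \tag{2.1}$$

If $p$ visits $u_i$, we follow $p$ to $u_i$ and continue along $q_i$, using at most $k$ new arcs. If $p$ misses $u_i$, then any path ending with $q_i$ has at least $k+1$ new arcs: the arc on which it enters $u_i$, and the $k$ arcs of $q_i$. This proves (2.1).

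A path has cost 0 in $S_1$ exactly if it ends with $q_2$, and cost 0 in $S_2$ exactly if it ends with $q_1$. Hence (2.1) gives

$$c_T(p)=0\quad\Longleftrightarrow\quad p \text{ visits both } u_1 \text{ and } u_2. \tag{2.2}$$

The only way out of $u_2$ is $q_2$, and the only ways out of $u_1$ are $q_1$ and $(u_1,v_2)$. Thus the simple $(s,t)$-paths visiting both vertices are precisely the paths

$$p_1\cup\{(u_1,v_2)\}\cup p_2\cup q_2, \tag{2.3}$$

where $p_1$ and $p_2$ are vertex disjoint simple paths in $G$ and $p_i$ leads from $v_i$ to $u_i$. So a path of total cost 0 exists if and only if $I$ is a yes-instance.

The construction is polynomial and all costs are 0 or 1, which proves strong NP-hardness. On a yes-instance, any approximation algorithm must return a path of total cost 0. Checking whether it returns a path through $u_1$ and $u_2$ would therefore decide $I$. ∎

The parameters of Theorem 2 cannot be lowered unless P = NP. With one scenario and $c^1\equiv0$, a shortest path in that scenario is optimal. With $k=0$ and costs as in the theorem, every path has total cost 0 or 1, and it suffices to search for a path avoiding both charged arcs.

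For $k=2$, our reduction adds three vertices and five arcs and charges two arcs. The one in [1] adds six vertices and ten arcs and charges six arcs. For $k\ge3$, it is suggested in [1] to lengthen the two parallel paths into $t$. That step needs a further adjustment: in the notation of [1], the three arcs $(v_1',u_1)$, $(u_1,v_2')$, $(v_2',u_2)$ then fit into the recovery budget, so any $(v_1,u_2)$-path in $G$ yields total cost 0. The proof above treats all $k\ge1$ alike.

### 2.2. Interval Scenarios

Given bounds $0\le\underline c\le\overline c$, the interval scenario set $\mathcal S_I$ contains all integer cost functions between them.

**Corollary 3.** *Fix any $k\ge1$. The k-Dist-RR shortest path problem in directed graphs with interval scenarios is strongly* **NP**-*hard and, unless* **P** = **NP**, *not approximable. This holds even if one arc has first-stage cost 1, one arc has the cost interval $[0,1]$, and all other costs are 0.*

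**Proof.** On $G'$, set $c^1=c^{S_1}$, $\underline c\equiv0$, and $\overline c=c^{S_2}$. Since $\overline c$ is a worst scenario for every path,

$$c_T(p)=c^{S_1}(p)+\min_{p'\in\mathcal P_p^k}c^{S_2}(p').$$

The first term vanishes exactly if $p$ ends with $q_2$. By (2.1), the second vanishes exactly if $p$ visits $u_1$. So the paths of total cost 0 are again those in (2.3), and we conclude as in Theorem 2. ∎

### 2.3. Γ-Scenarios

The set $\mathcal S_\Gamma$ contains those scenarios of $\mathcal S_I$ that exceed $\underline c$ on at most $\Gamma$ arcs.

**Corollary 4.** *Fix any $k\ge1$ and $\Gamma\ge1$. The k-Dist-RR shortest path problem in directed graphs with Γ-scenarios is strongly* **NP**-*hard and, unless* **P** = **NP**, *not approximable. For $\Gamma=1$, this holds even if $c^1\equiv0$.*

**Proof.** The instance of Corollary 3 has only one uncertain arc, so $\mathcal S_\Gamma=\mathcal S_I$ for all $\Gamma\ge1$. For the second statement, take $G'$ with $c^1\equiv0$, $\underline c\equiv0$, $\overline c=c^{S_1}+c^{S_2}$, and $\Gamma=1$. The scenarios are then $S_1$, $S_2$, and the zero function, so every path has the same total cost as in Theorem 2. ∎

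## 3. CONCLUSIONS

For all three scenario sets, the hardness of the k-Dist-RR shortest path problem follows from one observation: a final stretch of $k$ arcs that can be entered only at its first vertex is available for recovery exactly if the first-stage path visits that vertex. Two such stretches force a simple path through two prescribed vertices, and in a directed graph this encodes the two vertex disjoint path problem. Like the proof in [1], the argument requires directed graphs and simple first-stage paths.
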